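# Nearest-Neighbor Recall and Spurious Memories in Hypercomplex-Valued Recurrent Correlation Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypercomplex-valued recurrent correlation neural networks (RCNNs) decrease an energy function whatever the underlying algebra. We ask whether the algebra determines what they recall, and we show that it does. On unit quaternions, unit octonions, and the higher Cayley–Dickson algebras, every RCNN with an odd excitation function of at least linear growth is a nearest-neighbor decoder. With a linear number of random fundamental memories, it takes every input outside a thin layer of near ties close to the best-correlated memory, up to sign. If the growth exponent exceeds one, the energy has no spurious local minima. For the identity function, the same holds for up to a constant times $(N/\log N)^{1/3}$ memories of length $N$. The exponent one is optimal. Complex-valued networks have both properties from the exponent two on, whereas bipolar and standard multistate networks lack them for every exponent. Finally, we find the asymptotic threshold for spurious memories in the exponential model at low load.

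## 1. Introduction

A hypercomplex-valued neuron processes several real numbers as one unit. In this paper, we show that normalizing these numbers together can remove the spurious memories of an associative memory.

Recurrent correlation neural networks date to the work of Chiueh and Goodman [1] and are close relatives of the dense associative memories of Krotov and Hopfield [2]. Valle extended them to unit complex numbers and unit quaternions [3, 4]. Valle and Lobo [5] then defined them over general hypercomplex number systems and showed that an energy decreases along their trajectories. Their argument treats all algebras alike, and it does not say which states are recalled. Indeed, one of their small examples already has a spurious memory.

Spurious memories are best understood for bipolar neurons. Amit, Gutfreund, and Sompolinsky [6] found stable mixtures of the stored items in the Hopfield network. Gayrard [7] constructed such mixtures rigorously for the classical, polynomial, and exponential models. Mixtures obstruct nearest-neighbor recall, and classical worst-case guarantees, such as those of Komlós and Paturi [8], cover only a ball around each memory.

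Continuous neurons are expected to behave better. Roudi and Treves [9] found that symmetric mixtures are almost never stable for threshold-linear units. Phase-valued and vector-valued Hopfield networks have been studied by methods of statistical physics [10, 11]. Lucibello and Mézard [12] studied the basins of a continuous exponential model for random inputs. As far as we know, no earlier result describes all the local minima of a hypercomplex-valued RCNN, or its response to arbitrary inputs.

We provide both descriptions. The main idea is that, in dimension $d\ge4$, normalizing the activation potential increases the lead of the strongest memory over every other one. This follows from the sign of
$$\nabla^2\nabla^2|p|=-(d-1)(d-3)|p|^{-3}.$$
In qualitative form, this comparison is a known Schur-convexity property from the theory of Khinchin inequalities; see König and Kwapień [13] and, for the role of the bi-Laplacian, Baernstein and Culverhouse [14]. We prove a quantitative version, a second-order companion, and a substitute for complex numbers, where the comparison fails. The constants do not depend on the number of memories, which lets us reach a linear load. Tracking ratios of overlaps is borrowed from the analysis of power iterations on a single sphere [15, 16].

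The paper is organized as follows. Section 2 presents the networks, and Section 3 studies their averaged dynamics. The main theorem is proved in Section 4. Section 5 treats multistate, sublinear, and exponential networks. Concluding remarks are given in Section 6, and an appendix contains the probabilistic estimates.

## 2. Basic Concepts on Continuous-Valued RCNNs

Consider a Cayley–Dickson algebra of dimension $d\in\{2,4,8,\ldots\}$. The form $\mathcal B(p,p')=\mathrm{Re}\{\bar pp'\}$ is the Euclidean inner product of $\mathbb R^d$. Let $\mathcal S$ be the unit sphere and $\sigma(p)=p/|p|$.

Given fundamental memories $\boldsymbol u^1,\ldots,\boldsymbol u^P\in\mathcal S^N$ and a continuous increasing *excitation function* $f$, the overlaps and activation potentials of a state $\boldsymbol x\in\mathcal S^N$ are
$$m_\xi=\frac1N\sum_{i=1}^N\mathcal B(u_i^\xi,x_i),\qquad h_i=\sum_{\xi=1}^Pf(m_\xi)u_i^\xi .$$
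An updated neuron takes the value $\sigma(h_i)$, or keeps its value if $h_i=0$. This is the continuous-valued model of [5], with the overlaps divided by $N$.

Let $F$ be a primitive of $f$ and let $E(\boldsymbol x)=-\sum_\xi F(m_\xi)$. Convexity of $F$ gives
$$E(\boldsymbol x')\le E(\boldsymbol x)-\frac1N\sum_i\mathcal B(h_i,x_i'-x_i).\tag{1}$$
Thus no update increases $E$ [1, 5]. In particular, every asymptotically stable state, in either the synchronous or the asynchronous mode, is a local minimum of $E$.

Cross-talk slightly displaces the stable states of a continuous-valued network. We therefore regard a local minimum as spurious when it is far from the fundamental memories in the distance
$$\mathrm{dist}(\boldsymbol x,\boldsymbol x')=\Big(\frac1N\sum_i|x_i-x_i'|^2\Big)^{1/2}.$$
If $f$ is odd, replacing $\boldsymbol u^\xi$ by $-\boldsymbol u^\xi$ leaves the network unchanged. In that case both vectors count as memories, and we may change their signs freely.

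**Definition 1.** An excitation function has *order* $q\ge1$ if it is odd, continuously differentiable on $[-1,1]$, positive on $(0,1]$, and $f(m)/m^q$ is non-decreasing on $(0,1]$.

Such a function satisfies $mf'(m)\ge qf(m)$ for $m>0$. It also has every smaller order, so it suffices to consider $1\le q\le2$. The identity has order one.

For $w,v\in\mathbb R^P$, write $h_i(w)=\sum_\xi w_\xi u_i^\xi$. Let $\Pi_p$ be the orthogonal projection onto $p^\perp$, and define
$$g(p,p')=\frac{|\Pi_pp'|^2}{|p|},\qquad H_N(w,v)=\frac1N\sum_ig\big(h_i(w),h_i(v)\big),$$
with $g(0,p')=0$. The symbol $\|\cdot\|$ denotes the Euclidean norm of $\mathbb R^P$, the $e_\xi$ are its coordinate vectors, and $f(m)=(f(m_\xi))_\xi$.

**Lemma 1.** *Let $f$ be strictly increasing and continuously differentiable, and let $\boldsymbol x$ be a local minimum of $E$. Then $h_i\ne0$ and $x_i=\sigma(h_i)$ for all $i$. Moreover, with $w=f(m)/\|f(m)\|$,*
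$$H_N(w,v)\le\|f(m)\|\sum_{\xi:\,v_\xi\neq0}\frac{v_\xi^2}{f'(m_\xi)}\tag{2}$$
*whenever the denominators are positive.*

*Proof.* By (1), $x_i$ is a local maximum of $\mathcal B(h_i,\cdot)$ on $\mathcal S$. Hence $x_i=\sigma(h_i)$ if $h_i\neq0$. Inequality (1) is strict when an overlap changes. If $h_i=0$, an arbitrarily small change of $x_i$ that alters $m_1$ would therefore decrease $E$.

Now move each $x_i$ along a great circle with velocity $z_i=\Pi_{x_i}h_i(v)/|h_i(w)|$, and let $\dot m$ be the velocity of $m$. Then $v\cdot\dot m=H_N(w,v)$. The second derivative of $E$ is non-negative, so
$$\sum_\xi f'(m_\xi)\dot m_\xi^2\le\frac1N\sum_i|h_i||z_i|^2=\|f(m)\|H_N(w,v).$$
Applying the Cauchy–Schwarz inequality to $v\cdot\dot m$ gives (2). ∎

## 3. Averaged Dynamics of the Overlaps

From now on, $2\le P\le N$ and the $u_i^\xi$ are independent and uniform on $\mathcal S$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. Set
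$$\varepsilon=\sqrt{\frac PN\log\frac{eN}{P}}.$$

Let $u_1,\ldots,u_P$ be independent and uniform on $\mathcal S$. For a unit vector $w$, define
$$h(w)=\sum_\xi w_\xi u_\xi,\quad M_\xi(w)=\mathbb E\,\mathcal B\big(u_\xi,\sigma(h(w))\big),\quad H(w,v)=\mathbb E\,g\big(h(w),h(v)\big).$$
The next lemma is proved in the appendix.

**Lemma 2.** *With probability at least $1-C/N$, the following hold for all unit vectors $w$.*

1. *The matrix with entries $m_\xi(\boldsymbol u^\nu)$ is within $C\varepsilon$ of the identity in operator norm.*
2. *If $x_i=\sigma(h_i(w))$ whenever $h_i(w)\ne0$, then $\|m(\boldsymbol x)-M(w)\|\le C\varepsilon$.*
3. *If $\sum_\xi|v_\xi|\le2$ and $L>0$, then $H_N(w,v)\ge\mathbb E\min\{g(h(w),h(v)),L\}-C\varepsilon L$. If also $d\ge4$, then $H_N(w,v)\ge H(w,v)-C\varepsilon$.*

We work on this event throughout. By item 1,
$$\|m(\boldsymbol x)\|\le1+C\varepsilon,\qquad \|m(\boldsymbol x)-m(\boldsymbol x')\|\le(1+C\varepsilon)\,\mathrm{dist}(\boldsymbol x,\boldsymbol x').$$
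Let $w_{-1}$ denote $w$ without its first entry. Since $|\sigma(u+p)-u|\le2|p|$ for $u\in\mathcal S$, a state as in item 2 satisfies
$$\mathrm{dist}(\boldsymbol x,\boldsymbol u^1)\le3\|w_{-1}\|/w_1\tag{3}$$
when $w_1>0$ and $\varepsilon$ is small.

Item 3 has a useful limiting form. Consider a sequence of networks with $\varepsilon\to0$, along which $(h(w),h(v))$ converges in law to $(X,X')$ with $X\ne0$ almost surely. Passing to the limit and then letting $L\to\infty$ gives
$$\liminf H_N(w,v)\ge\mathbb E\,g(X,X').\tag{4}$$
If $\max_\xi|w_\xi|\to0$, the central limit theorem applies, and $X$ is Gaussian with covariance $I/d$ and independent of $u_1$. In this case,
$$\liminf H_N(w,e_1)\ge\frac{d-1}{d}\,\mathbb E|X|^{-1}=\mathbb E|X|=:\chi_d=\sqrt{\frac2d}\,\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}.\tag{5}$$

### 3.1. Two competing memories

Let $u$ be uniform on $\mathcal S$ and $z$ uniform in the unit ball. For real $r\ge0$ and $y>0$, put $\gamma_r(y)=\mathbb E|y+ru|=\mathbb E|r+yu|$. The divergence theorem gives
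$$\eta_r(y):=\frac{\gamma_r'(y)}y=\frac{d-1}d\,\mathbb E|r+yz|^{-1}.\tag{6}$$

Assume that $w\ge0$. If $w_\xi=0$, then $M_\xi=0$. Otherwise, conditioning on $h(w)-w_\xi u_\xi$ and using Jensen's inequality gives
$$D_\xi:=\frac{M_\xi}{w_\xi}=\frac{d-1}d\,\mathbb E\big|h(w)-w_\xi u_\xi+w_\xi z\big|^{-1}\ge\frac12,\tag{7}$$
because the vector inside has second moment at most one.

Now fix two indices with $a=w_\xi\ge b=w_\nu>0$, and write
$$Y=au_\xi+bu_\nu,\quad R=h(w)-Y,\quad\kappa=\mathcal B(u_\xi,u_\nu),\quad\eta=\eta_{|R|}(|Y|).$$
Given $|R|=r$, the vector $R$ is uniform on a sphere and independent of $u_\xi,u_\nu$. The average of $\sigma(Y+R)$ over this sphere is the gradient of $\gamma_r(|Y|)$, namely $\eta Y$. Therefore,
$$M_\xi=\mathbb E[\eta(a+b\kappa)],\qquad M_\nu=\mathbb E[\eta(b+a\kappa)].\tag{8}$$

Almost surely $|Y|\neq r$, so we may differentiate once more. Put $\zeta_r(y)=-\eta_r'(y)/y$ and $\zeta=\zeta_{|R|}(|Y|)$. The Hessian of $\gamma_r(|Y|)$ is $\eta I-\zeta YY^T$, while $g(p,\cdot)$ is the Hessian form of $|p|$. Evaluating at $u_\xi-u_\nu$ gives
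$$H(w,e_\xi-e_\nu)=\mathbb E\big[2\eta(1-\kappa)-\zeta(a-b)^2(1-\kappa)^2\big].\tag{9}$$
Formulas (8) and (9) use only the independence and rotational invariance of $R$.

### 3.2. Quaternions and higher algebras

**Lemma 3.** *Let $d\ge4$. There is a constant $c_0\in(0,1)$ such that*
$$D_\nu\le\big(1-c(a^2-b^2)\big)D_\xi,\tag{10}$$
*and, if $b\ge(1-c_0)a$,*
$$H(w,e_\xi-e_\nu)\ge D_\xi+D_\nu+ca^2.\tag{11}$$

*Proof.* Differentiate (6) and integrate by parts over the ball, using $z=-\nabla(1-|z|^2)/2$. The Laplacian of $|p|^{-1}$ is the locally integrable function $-(d-3)|p|^{-3}$. Hence
$$\zeta_r(y)=\frac{(d-1)(d-3)}{2d}\,\mathbb E\frac{1-|z|^2}{|r+yz|^3}.$$
It follows that
$$\eta_r(y)\le\frac C{r+y},\qquad\frac c{(r+y)^3}\le\zeta_r(y)\le\frac C{(r+y)^3}.$$
The lower bound uses $|r+yz|\le r+y$. For the upper bounds, use $|r+yz|\ge(r+y)/3$ if $r\ge2y$, and scaling together with local integrability if $r<2y$.

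Put $\Lambda=\mathbb E(|R|+2a)^{-3}$. Jensen's inequality gives $\Lambda\ge1/27$. We have $a-b\le|Y|\le2a$, and thus
$$|R|+|Y|\ge(|R|+2a)\frac{|Y|}{2a}.$$
Moreover, $\mathbb E|Y|^{-2}\le a^{-2}$ because $|p|^{-2}$ is superharmonic for $d\geq4$. By independence,
$$\mathbb E\eta\le C\Lambda^{1/3}\le C\Lambda,\qquad\mathbb E\big[\zeta(a-b)^2\big]\le C\Lambda a^3(a-b)\,\mathbb E|Y|^{-2}\le C\Lambda a(a-b).\tag{12}$$

Since $|Y|^2=a^2+b^2+2ab\kappa$, the derivative of $\eta$ with respect to $\kappa$ is $-ab\zeta\le-c\,ab(|R|+2a)^{-3}$. As $\mathbb E\kappa=0$ and $\mathbb E\kappa^2=1/d$, we obtain
$$\beta:=-\frac{\mathbb E[\eta\kappa]}{ab}\ge c\Lambda.$$
By (8), $D_\xi=\mathbb E\eta-b^2\beta$ and $D_\nu=\mathbb E\eta-a^2\beta$. Thus $D_\xi-D_\nu\ge c\Lambda(a^2-b^2)$ and $D_\xi\le C\Lambda$, which proves (10).

Finally, (9) and (12) give
$$H(w,e_\xi-e_\nu)\ge D_\xi+D_\nu+(a+b)^2\beta-C\Lambda a(a-b).$$
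This implies (11) when $c_0$ is small. ∎

### 3.3. Complex numbers

For $d=2$, the function $\eta_r$ increases on $(0,r)$, so (10) fails when a third weight dominates. The following weaker inequality survives.

**Lemma 4.** *Let $d=2$ and $k=\sqrt{b/a}$. Then $M_\nu\le k\big(1-c(1-k)\big)M_\xi$.*

*Proof.* Let $\theta,\varphi$ be independent uniform angles. Averaging over one-dimensional projections gives $\gamma_r(y)=\frac\pi2\mathbb E|y\sin\varphi+r\sin\theta|$. Hence
$$\gamma_r'(y)=\mathbb E\sqrt{\big(1-(r/y)^2\sin^2\theta\big)_+}.$$
For $y\ge r$, this lies between $1-r^2/(2y^2)$ and the square root of that number. For $y\le r$, the substitution $r\sin\theta=y\sin\varphi$ gives
$$r\eta_r(y)=\mathbb E\frac{\cos^2\varphi}{\sqrt{1-(y/r)^2\sin^2\varphi}}\in\Big[\frac12,\frac2\pi\Big].$$
Put $\bar y=\max\{y,r\}$ and $\psi(y)=\bar y^{-1}\sqrt{1-r^2/(2\bar y^2)}$. The function $\psi$ is non-increasing, and we have shown that $\psi/\sqrt2\le\eta_r\le\psi$. Consequently,
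$$\eta_r(y')\le\sqrt2\,\eta_r(y)\ \text{ for }y'\ge y,\qquad\frac y{2\bar y}\le\gamma_r'(y)\le\min\Big\{1,\frac y{\sqrt2\,r}\Big\}.\tag{13}$$

Condition on $|R|=r$, and let $\eta_*$ be the infimum of $\eta$ over $\kappa\le1/8$. Then $\eta\le\sqrt2\eta_*$ for $\kappa>1/8$. Since $\mathbb E(\kappa-\frac18)_+\le\frac78\mathbb E\kappa_+=\frac7{8\pi}$,
$$\mathbb E\big[\eta(\kappa-\tfrac18)\big]\le\eta_*\Big((\sqrt2-1)\frac7{8\pi}-\frac18\Big)\le0.\tag{14}$$

The case $k=1$ of the lemma holds by symmetry. For $k<1$, (8) and (14) give
$$\frac{M_\nu}{M_\xi}\le\frac{8k^2+1}{8+k^2}=k-\frac{(1-k)(7k-1-k^2)}{8+k^2}.$$
This proves the lemma for $k\ge0.15$, where $7k-1-k^2\ge0.0275$.

Suppose that $k<0.15$. Rescale so that $a=1$ and $b=k^2$, condition again on $|R|=r$, and put $\ell=b/\sqrt2$. Apply the second part of (13) to each of the two indices. The conditional values satisfy
$$M_\xi\ge\frac1{2\max\{1,r+b\}},\qquad M_\nu\le\mathbb E\min\Big\{1,\frac\ell{|r+e^{\mathrm i\theta}|}\Big\}.$$
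If $|r-1|\ge1/2$, the bound $|r+e^{\mathrm i\theta}|\ge|r-1|$ gives $M_\nu/M_\xi\le2\ell(3+2b)\le0.75k$.

If $|r-1|<1/2$, use $|r+e^{\mathrm i\theta}|\ge(1+r)|\cos(\theta/2)|$ and $\Pr[|\cos(\theta/2)|\le y]\le y$. These give
$$M_\nu\le\frac\ell{1+r}\Big(1+\log\frac{1+r}\ell\Big).$$
Here $\max\{1,r+b\}\le\frac23(1+r)$, so
$$M_\nu/M_\xi\le k^2\big(1+\log(4/k^2)\big)\le0.93k.$$
In both cases $M_\nu\le0.93kM_\xi$. Averaging over $r$ completes the proof. ∎

## 4. Nearest-Neighbor Recall without Spurious Memories

Consider a state with $m\ne0$, and let $\xi$ maximize $|m_\xi|$. The nearest of the vectors $\pm\boldsymbol u^\nu$ is then $\mathrm{sgn}(m_\xi)\boldsymbol u^\xi$. Define the *strength* and the *gap* of the state by
$$\rho=\frac{|m_\xi|}{\|m\|},\qquad\Delta=\frac{|m_\xi|-\max_{\nu\ne\xi}|m_\nu|}{\|m\|}.$$

**Theorem 1.** *Let $d\ge4$ and $1\le q\le2$, or let $d=2$ and $q=2$. There is a constant $C_0$, depending only on $d$, such that with probability at least $1-C_0/N$ the following hold for every excitation function of order $q$.*

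*(a) If the input $\boldsymbol x(0)$ satisfies*
$$\Delta\,(q-1+\rho^2)\ge C_0\varepsilon,$$
*then its synchronous trajectory enters, and remains in, the ball of radius $C_0\varepsilon$ around the signed fundamental memory nearest to $\boldsymbol x(0)$.*

*(b) If*
$$q-1+1/P\ge C_0\varepsilon,$$
*then every local minimum of $E$ is within $C_0\varepsilon$ of one of the vectors $\pm\boldsymbol u^\xi$. Each of these vectors has a local minimum within that distance.*

**Remark 1.** The input in (a) may be chosen with full knowledge of the memories. Since $\rho\ge\Delta$, a gap of $(C_0\varepsilon)^{1/3}$ suffices even for the identity function. Thus, for every $\delta>0$, all inputs with gap at least $\delta$ are decoded when $P\le c(\delta)N$.

**Remark 2.** Part (b) applies to both update modes. For $q>1$, its hypothesis holds when $P\le c(q)N$. For $q=1$, it holds when $P\le c(N/\log N)^{1/3}$.

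*Proof.* By taking $C_0$ large, we may assume that $\varepsilon$ is as small as needed.

*One synchronous step.* Suppose that $m_1=\max_\xi|m_\xi|>0$. Put $r_\nu=|m_\nu|/m_1$ and
$$\mu=\max_{\nu\ne1}r_\nu,\qquad\lambda=\Big(\sum_{\nu\ne1}r_\nu^2\Big)^{1/2},\qquad\Theta(\mu,\lambda)=(1-\mu)\Big(q-1+\frac1{1+\lambda^2}\Big).$$
Then $\rho=(1+\lambda^2)^{-1/2}$ and $\Delta=(1-\mu)\rho$.

Let $w=f(m)/\|f(m)\|$. Definition 1 and Bernoulli's inequality give
$$|w_\nu|/w_1\le r_\nu^q\le r_\nu\big(1-(q-1)(1-r_\nu)\big).$$
In particular, $w_1\ge\rho$ and $\|w_{-1}\|/w_1\le\lambda$. We claim that
$$|M_\nu|/M_1\le(1-c\Theta)r_\nu\qquad(\nu\ne1).\tag{15}$$
For $d\ge4$, (10) bounds the left side by $(|w_\nu|/w_1)(1-c\rho^2(1-r_\nu))$, and the claim follows. For $d=2$, it follows from Lemma 4, since $k\le r_\nu$.

The next overlap vector is within $C\varepsilon$ of $M(w)$, and (7) gives $M_1\ge1/(2+2\lambda)$. If $\varepsilon(1+\lambda)$ is small, the new first overlap is therefore positive, and the new ratios to it satisfy
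$$\mu'\le(1-c_1\Theta)\mu+C\varepsilon(1+\lambda),\qquad\lambda'\le(1-c_1\Theta)\lambda+C\varepsilon(1+\lambda)^2,\tag{16}$$
for a constant $c_1\in(0,1/2)$. If $\lambda\le1/2$, then $\mu\le1/2$ and $\Theta\ge2/5$. Hence
$$\lambda'\le(1-c)\lambda+C\varepsilon<\tfrac12\qquad\text{whenever }\lambda\le\tfrac12.\tag{17}$$
By (17) and (3), any trajectory that reaches $\lambda\le1/2$ eventually stays within $C\varepsilon$ of $\boldsymbol u^1$.

*Proof of (a).* Let $\mu_0,\lambda_0,\rho_0$ be the initial values. The hypothesis reads $\rho_0\Theta(\mu_0,\lambda_0)\ge C_0\varepsilon$. Put
$$\bar\mu=\max\{\mu_0,\tfrac12\},\qquad\bar\lambda=\max\{\lambda_0,\tfrac12\},\qquad\vartheta=c_1\Theta(\bar\mu,\bar\lambda).$$
Then $\vartheta\ge\frac25c_1\Theta(\mu_0,\lambda_0)$ and $1+\bar\lambda\le2/\rho_0$. For large $C_0$, this gives $C\varepsilon(1+\bar\lambda)\le\vartheta/12$. As long as $\mu\le\bar\mu$ and $\lambda\le\bar\lambda$, (16) implies
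$$\mu'\le(1-\vartheta)\bar\mu+\frac\vartheta{12}\le\bar\mu,\qquad\lambda'-\frac16\le\Big(1-\frac\vartheta2\Big)\Big(\lambda-\frac16\Big).$$
Both bounds therefore persist, and $\lambda$ eventually falls below $1/2$. This proves (a).

*Existence in (b).* The set of states with $m_1\ge1/3$ and $\|m_{-1}\|\le m_1/2$ is compact and contains $\boldsymbol u^1$. By (17) and $M_1\ge\rho/2\ge1/\sqrt5$, a synchronous step maps it into its interior. Apply one step to a minimizer of $E$ on this set. The result is an interior minimizer, and hence a local minimum. It is stationary by Lemma 1, so it lies within $C\varepsilon$ of $\boldsymbol u^1$.

It remains to show that every local minimum has $\lambda\le1/2$. Arrange that $w_1\ge w_2\ge\cdots\ge0$. By Lemmas 1 and 2 and Definition 1,
$$\|m-M(w)\|\le C_1\varepsilon,\qquad H_N(w,v)\le\frac1q\sum_\xi v_\xi^2\frac{m_\xi}{w_\xi}\tag{18}$$
for every $v$ supported on the positive weights. On these indices, $m_\xi/w_\xi$ is non-decreasing in $\xi$, because $f(m)/m$ is non-decreasing in $m$.

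*Absence of spurious minima for $d\ge4$.* If $w_1^2\ge0.9$, then (10) gives $\|M_{-1}\|/M_1\le1/3$, and thus $\lambda\le1/2$. Suppose instead that $w_1^2<0.9$, and consider
$$J=\{\xi:\ w_\xi>0,\ |m_\xi/w_\xi-D_\xi|\le4C_1\varepsilon\}.$$
The first bound in (18) gives $\sum_{\xi\in J}w_\xi^2\ge15/16$. Hence $J$ has at least two elements.

For $\xi<\nu$ in $J$, we have $D_\xi-D_\nu\le8C_1\varepsilon$. Thus (7) and (10) give
$$w_\xi^2-w_\nu^2\le C\varepsilon.\tag{19}$$
Call such a pair *close* if $w_\nu\ge(1-c_0)w_\xi$. For a close pair, (11), (18), and item 3 of Lemma 2 yield
$$D_\xi+D_\nu+cw_\xi^2-C\varepsilon\le\frac{D_\xi+D_\nu+8C_1\varepsilon}q.$$
Since $D_\xi+D_\nu\ge1$, we conclude that
$$q-1+w_\xi^2\le C\varepsilon\qquad\text{for every close pair}.\tag{20}$$

Consider the first two elements of $J$. Use (20) if they are close and (19) if they are not. In both cases, $w_\xi^2\le C\varepsilon$ for all $\xi\in J$. Summing over $J$ gives $1/P\le C\varepsilon$.

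Moreover, $J$ contains a close pair. Otherwise its weights would decrease geometrically, and their squares would sum to at most $C\varepsilon/c_0<15/16$. Hence $q-1\le C\varepsilon$ by (20). We have obtained $q-1+1/P\le C\varepsilon$, which contradicts the hypothesis for large $C_0$.

*Absence of spurious minima for $d=2$.* Suppose that no $C_0$ works. Then there is a sequence of networks satisfying Lemma 2, with $\varepsilon\to0$, that have local minima with $\lambda>1/2$. Pass to a subsequence along which $w_1\to a$, $w_2\to b$, $\mu$ converges, and $\sum_{\xi>2}w_\xi u_\xi$ converges in law to a rotationally invariant vector $R$.

If $a=0$, use $m_1/w_1\le w\cdot m\le1+C\varepsilon$. Then (18) gives $\limsup H_N(w,e_1)\le1/2$. This contradicts (5), since $\chi_2=\sqrt\pi/2$.

If $a>0$, then $\rho$ is bounded away from zero by (7) and (18). We must have $\mu\to1$, since otherwise the proof of (a) would give $\lambda\le1/2$. Thus $M_2/M_1\to1$, and Lemma 4 forces $b=a$. By (8), both $m_1/w_1$ and $m_2/w_2$ converge to
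$$D=\mathbb E[\eta(1+\kappa)]\in[\tfrac12,\tfrac1a],$$
where $\eta$ is formed with the limiting $Y$ and $R$. Hence (18) gives $\limsup H_N(w,e_1-e_2)\le D$. On the other hand, (4), (9), and (14) give
$$\liminf H_N(w,e_1-e_2)\ge2\,\mathbb E[\eta(1-\kappa)]\ge\tfrac{14}9D.$$
This contradiction concludes the proof. ∎

## 5. Examples and Counterexamples

We now show that the continuous state set and the growth condition are both needed. We then turn to the exponential model, which Definition 1 does not cover.

### 5.1. Bipolar and Multistate RCNNs

The function $\mathrm{csgn}$ maps a complex number to the nearest $K$th root of unity and is undefined at ties. The function $\mathrm{tsgn}$ applies it to both complex coordinates of a quaternion. The split sign applies the real sign to each real coordinate. The experiments in [5] use these functions, with $K$ a power of two. The classical three-memory mixture [6] survives in all of them.

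**Example 1.** Replace $\sigma$ by a function $\phi$ that is the sign, the split sign, or $\mathrm{csgn}$ or $\mathrm{tsgn}$ with $K\ge4$ a power of two. Draw a fixed number $P\ge3$ of memories uniformly from the corresponding finite state set. Let $f$ be continuous, odd, and positive on $(0,\infty)$.

A sum $s$ of three states is never a tie. This is clear for the two sign functions. For $\mathrm{csgn}$, put $\omega=e^{2\pi\mathrm i/K}$ and write $s=\sum_{0\le k<K/2}n_k\omega^k$. The integers $n_k$ are unique, and their sum is odd. A tie would give $s=\omega^l\bar s$ with $l$ odd. Then $|n_k|=|n_{l-k}|$, with indices modulo $K/2$. The involution $k\mapsto l-k$ has no fixed point, so the sum would be even. The claim for $\mathrm{tsgn}$ follows coordinatewise.

Set $x_i^*=\phi(u_i^1+u_i^2+u_i^3)$. As $N\to\infty$, its overlaps converge in probability to $(m^*,m^*,m^*,0,\ldots,0)$, where $m^*=\frac13\mathbb E\,\mathcal B(\phi(s),s)>0$. By the Cauchy–Schwarz inequality, $m^*$ is at most $1/\sqrt3$ times the self-overlap of a memory. Thus $\boldsymbol x^*$ is far from every signed memory.

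The function $\phi$ is constant near each of the finitely many sums $s$. Hence, for some $\delta>0$ and with probability tending to one, every input differing from $\boldsymbol x^*$ in at most $\delta N$ entries returns to $\boldsymbol x^*$ in one synchronous step. This includes the input obtained by copying the first $\lfloor\delta N\rfloor$ entries of $\boldsymbol u^1$, whose gap is bounded away from zero. Both parts of Theorem 1 therefore fail, however fast $f$ grows.

### 5.2. Sublinear Excitation Functions

**Example 2.** Return to $\sigma$, and let $f(m)=\mathrm{sgn}(m)|m|^q$ with $0<q<1$. Minimizing $E$ means maximizing $Q=\sum_\xi|m_\xi|^{1+q}$. Assume that $\varepsilon$ is small.

By (7) and Lemma 2, the state $x_i=\sigma(\sum_\xi u_i^\xi)$ has $\sum_\xi m_\xi\ge\sqrt P/3$. Hölder's inequality then gives
$$Q\ge3^{-1-q}P^{(1-q)/2}.$$
Within distance $1/5$ of $\pm\boldsymbol u^\xi$, the other overlaps have Euclidean norm at most $1/4$. There,
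$$Q\le1+4^{-1-q}P^{(1-q)/2}.$$
Once $P$ exceeds a constant depending on $q$, every global minimum of the energy is therefore spurious. Thus the exponent one in Theorem 1 is optimal.

### 5.3. Exponential RCNNs

Let $f(m)=e^{\alpha m}$ with $\alpha>0$. Because our overlaps are normalized, this $\alpha$ is $N$ times the parameter of [5]. The threshold for spurious memories is asymptotically $\sqrt P/\chi_d$, where $\chi_2\approx0.886$, $\chi_4\approx0.940$, and $\chi_8\approx0.969$.

**Theorem 2.** *For every $d\ge2$ and $\delta\in(0,1)$, there are $P_0$ and $c_2>0$ such that the following hold for $P\ge P_0$.*

*(a) If $P\le c_2N$ and $\alpha\ge(1+\delta)\sqrt P/\chi_d$, then, with probability at least $1-C/N$, every local minimum of $E$ is within $3\sqrt Pe^{-\alpha/2}$ of a fundamental memory.*

*(b) If $P$ and $\alpha\le(1-\delta)\sqrt P/\chi_d$ are fixed, then, with probability tending to one as $N\to\infty$, some local minimum has $|m_\xi|\le2/\sqrt P$ for all $\xi$.*

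*Proof.* Suppose that (a) fails along a sequence of networks satisfying Lemma 2, with $P\to\infty$ and $\varepsilon\to0$. Let $w_1\ge P^{-1/2}$ be the largest weight at the offending local minimum. By (2),
$$H_N(w,e_1)\le\frac1{\alpha w_1}\le\frac{\chi_d}{1+\delta}.$$
By (5), $w_1$ is bounded away from zero. Since $\alpha\to\infty$, it follows that $H_N(w,e_1)\to0$.

Pass to a subsequence with $w_1\to a>0$ and $h(w)-w_1u_1\to R$ in law. By (4), $au_1+R$ is almost surely parallel to $u_1$. Since $R$ is independent of $u_1$, we get $R=0$. Fourth moments are uniformly bounded, so $1-w_1^2\to\mathbb E|R|^2=0$.

Now (3) gives $\mathrm{dist}(\boldsymbol x,\boldsymbol u^1)\to0$, and hence $\|m-e_1\|\to0$. Eventually $w_\nu/w_1\le e^{-\alpha/2}$ for all $\nu\ne1$. A second use of (3) gives the bound in (a), a contradiction.

For (b), put $G(w)=\mathbb E|h(w)|$ and $j(t)=\mathbb E\cos(t\,\mathrm{Re}\{u\})$. By scaling, $|p|=A\int_0^\infty(1-j(|p|t))t^{-2}dt$ for a constant $A$. Taking expectations gives
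$$G(w)=A\int_0^\infty\Big(1-\prod_\xi j(w_\xi t)\Big)\frac{dt}{t^2}.$$
We have $|j'|,|j''|\le1$ and, as noted in the appendix, $|j(t)|\le(1+ct^2)^{-1/4}$. For $P\ge8$, the function $G$ is therefore twice continuously differentiable near $P^{-1/2}(1,\ldots,1)$. By symmetry, its Hessian at this point is a multiple $\tau_P$ of the identity on the vectors with zero sum, where
$$\tau_P=A\int_0^\infty(j'^2-jj'')(t/\sqrt P)\;j(t/\sqrt P)^{P-2}\,dt.$$
The integrand is dominated by $2(1+ct^2/8)^{-1}$. Hence
$$\tau_P\to\frac Ad\int_0^\infty e^{-t^2/(2d)}dt=A\int_0^\infty\big(1-e^{-t^2/(2d)}\big)\frac{dt}{t^2}=\chi_d.$$

On the simplex of probability vectors $\pi$, consider $\Psi(\pi)=\alpha G(\pi)-\sum_\xi\pi_\xi\log\pi_\xi$. The uniform vector is a critical point, with Hessian $(\alpha\sqrt P\tau_P-P)I$. For large $P_0$, it is thus a strict local maximum.

Define $\Psi_N$ by replacing $G(\pi)$ with $\max_{\boldsymbol x}\pi\cdot m(\boldsymbol x)$. Lemma 2 shows that $\Psi_N\to\Psi$ uniformly. Hence $\Psi_N$ has local maximizers $\hat\pi$ tending to the uniform vector. Let $\hat{\boldsymbol x}$ maximize $\hat\pi\cdot m(\boldsymbol x)$, and recall that
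$$\log\sum_\xi e^{\alpha m_\xi(\boldsymbol x)}=\max_\pi\Big(\alpha\,\pi\cdot m(\boldsymbol x)-\sum_\xi\pi_\xi\log\pi_\xi\Big).$$
The expression in parentheses is strictly concave in $\pi$ and at most $\Psi_N(\pi)$, with equality at $(\hat{\boldsymbol x},\hat\pi)$. Its maximizer for $\hat{\boldsymbol x}$ is therefore $\hat\pi$.

This maximizer depends continuously on $\boldsymbol x$, so the left side is at most $\Psi_N(\hat\pi)$ near $\hat{\boldsymbol x}$. Thus $\hat{\boldsymbol x}$ is a local minimum of $E$. By Lemma 2, its overlaps converge to the entries of $M$ at the uniform vector, which lie in $[0,P^{-1/2}]$. ∎

## 6. Concluding Remarks

The energy argument for RCNNs does not distinguish between algebras, but their recall does. On the unit spheres of the quaternions and all higher Cayley–Dickson algebras, even the identity excitation function gives nearest-neighbor recall at a linear load. Any larger growth exponent also removes all spurious local minima at such a load. Bipolar networks, and the multistate networks of Example 1, have neither property for any exponent.

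Two questions remain open. For complex-valued networks, our results do not cover the exponents $1\le q<2$. For the identity function, we do not know whether spurious minima actually appear once $P$ is much larger than $N^{1/3}$.

## Appendix. Proof of Lemma 2

For a unit vector $v$, Hoeffding's inequality shows that $|h(v)|$ has uniformly sub-Gaussian tails. Also, $\mathbb E|h(v)|^2=1$. Apply Bernstein's inequality to $N^{-1}\sum_i|h_i(v)|^2$, and take a union bound over a $1/4$-net of the unit sphere with at most $9^P$ points. This gives item 1, with failure probability at most $Ce^{-N\varepsilon^2}\le C/N$.

For the other items, we use two standard results.

- If a class of events induces at most $T$ subsets on any $2N$ points, then the empirical frequencies in $N$ independent trials satisfy $\Pr_N[\mathcal A]\ge\Pr[\mathcal A]-s\sqrt{\Pr[\mathcal A]}$ for all its members, except with probability $4Te^{-Ns^2/4}$ [17].
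- If $n\ge k$, then $n$ real polynomials of degree at most $l$ in $k$ variables have at most $(8eln/k)^k$ sign patterns. This is a form of Warren's bound [18].

Put $g_0(p,p')=1+|p'|^2+\mathcal B(\sigma(p),p')$ for $p\neq0$, and $g_0(0,p')=0$. Let $\tilde g$ be either of the non-negative functions $g_0$ and $g$. The event $\tilde g(h(w),h(v))>y$ is a fixed semialgebraic condition on $(h(w),h(v),y)$. For given $u_1,\ldots,u_P$, this triple is linear in the $2P+1$ parameters $(w,v,y)$. Hence $T\le(CN/P)^{2P+1}$, and $s=C\varepsilon$ gives failure probability at most $C/N$.

Integrating over $y$ gives, for all $w$, $v$, and $L$,
$$\frac1N\sum_i\tilde g\big(h_i(w),h_i(v)\big)\ge\mathbb E\min\{\tilde g,L\}-C\varepsilon\int_0^L\sqrt{\Pr[\tilde g>y]}\,dy.\tag{21}$$

For $\tilde g=g_0$ and unit $v$, the integral is bounded uniformly in $L$. For a state as in item 2,
$$1+|h_i(v)|^2+\mathcal B(x_i,h_i(v))\ge g_0\big(h_i(w),h_i(v)\big),$$
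including at the sites where $h_i(w)=0$. Since $h(w)\neq0$ almost surely, (21) and item 1 give $v\cdot m(\boldsymbol x)\ge v\cdot M(w)-C\varepsilon$ for all unit $v$. This proves item 2.

The first assertion of item 3 is immediate from (21). For the second, note that $g(h(w),h(v))\le4/|h(w)|$. It therefore suffices to prove
$$\Pr[|h(w)|\le r]\le Cr^3\qquad(d\ge4,\ 0<r\le1).$$
If some $w_\xi^2\ge1/2$, condition on the other summands and bound the measure of a spherical cap.

Otherwise, we use the radial characteristic function $j$ of $u$. It satisfies $j(t)=1-t^2/(2d)+O(t^4)$ near zero, $|j(t)|<1$ for $t\ne0$, and $j(t)=O(t^{-(d-1)/2})$ at infinity. Hence $|j(t)|\le(1+ct^2)^{-(d-1)/4}$ for every $d\ge2$. Since $1+cw_\xi^2t^2\ge(1+ct^2/2)^{2w_\xi^2}$, we obtain, for $d\ge4$,
$$\prod_\xi|j(w_\xi t)|\le(1+ct^2/2)^{-3/2}\le Ct^{-3}.$$
Consequently,
$$\Pr[|h(w)|\le r]\le e\,\mathbb Ee^{-|h(w)|^2/r^2}\le Cr^d\int_0^\infty t^{d-4}e^{-r^2t^2/4}\,dt=Cr^3.\qquad∎$$
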